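# REPEATED INFINITESIMAL LOOK-AHEAD STOPPING RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ross proved that the infinitesimal look-ahead rule is optimal when its stopping set cannot be left. For Hunt processes with a Lévy kernel and a continuous, suitably integrable look-ahead rate, this condition is replaced by one that is necessary and sufficient. When it fails, the look-ahead can be repeated. Under discounting, the limiting rule is shown to be optimal, with no condition on the stopping set, for two classes of Feller processes whose jump rates may be infinite. For Lévy processes on the line, and in $\mathbb R^d$ under a balance condition on the small jumps, an explicit integral test decides whether the limiting rule is optimal for all such discounted problems.

## 1. INTRODUCTION

Let $X$ be a Hunt process with infinite lifetime on a locally compact separable metric space $S$. Ross [14] considered stopping with reward $f$, cost rate $c$ and discount rate $\lambda\ge0$. Define the look-ahead rate

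$$g(x)=\lim_{h\downarrow0}h^{-1}E^x[e^{-\lambda h}f(X_h)-f(x)]-c(x).$$

Under his regularity conditions, the return from a stopping time $\tau$ is $f(x)+J^x(\tau)$, where

$$J^x(\tau)=E^x\int_0^\tau e^{-\lambda t}g(X_t)\,dt. \tag{1}$$

We take (1) as the criterion and allow $\tau=\infty$. The infinitesimal look-ahead (ILA) rule stops on entering $B=\{g\le0\}$. The main theorem of [14] says that it is optimal if $B$ is absorbing. (Ross calls such a set closed. Here that word has its topological meaning.)

Throughout, $g$ is continuous and, for all $x$ and $t$,

$$E^x\int_0^\infty e^{-\lambda s}g^+(X_s)\,ds<\infty,\qquad E^x\int_0^t|g(X_s)|\,ds<\infty. \tag{2}$$

We also assume that $X$ has a Lévy kernel $N$. That is, $N(x,\{x\})=0$ and, for predictable $Y\ge0$ and measurable $\chi\ge0$,

$$E^x\sum_{t:\,X_t\ne X_{t-}}Y_t\,\chi(X_t)=E^x\int_0^\infty Y_t\,N\chi(X_t)\,dt. \tag{3}$$

The second section determines exactly when the ILA rule is optimal. The third applies the look-ahead again to the return of the ILA rule, and so on. For $\lambda>0$ it gives two conditions on a Feller process under which the limiting rule is optimal for every $g$ as above. The fourth characterizes the Lévy processes with this property, completely on the line and under a balance condition in $\mathbb R^d$. For example, Brownian motion plus an independent rotation-invariant $\alpha$-stable process, $0<\alpha<2$, has the property if and only if $\alpha\ge1$.

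Ross's theorem is the continuous time form of the monotone case of Chow and Robbins [5]. It was extended by Irle [8] and Jensen [11], and applied in several dimensions by Christensen and Irle [6]. These results retain a monotonicity hypothesis.

Repeating the look-ahead is Irle's forward improvement iteration [9], [7], which removes that hypothesis in discrete time. The closest earlier work is that of Miclo and Villeneuve [12]. They prove convergence, without continuity assumptions, for continuous time Markov chains with finite jump rates. In numerical analysis the iteration appears as the primal-dual active set method, and Papadopoulos and Hintermüller [13] describe its breakdown for the undiscretized classical obstacle problem. Our results allow infinite jump rates, drift and diffusion, and for the Lévy processes above they locate the exact boundary between convergence and breakdown.

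## 2. OPTIMALITY OF THE INFINITESIMAL LOOK-AHEAD RULE

Let $u^*(x)=\sup_\tau J^x(\tau)$. A rule is *optimal* if it attains $u^*(x)$ for every $x$. For a closed set $D$, put

$$\tau_D=\inf\{t\ge0:X_t\in D\},\qquad u_D(x)=J^x(\tau_D).$$

Call $s$ a *departure* if $X_{s-}\in D$ and $X_s\notin D$. Call $s$ a *continuous exit* if $X_s\in D$ and $X$ is outside $D$ throughout some interval $(s,s+\delta)$. We say that $D$ is *left only by jumps* if, from every starting point, there are almost surely no continuous exits.

By quasi-left-continuity, the entry times of the $1/k$-neighborhoods of $D$ increase to $\tau_D$. Hence, almost surely,

$$X_{t-}\notin D\quad\text{for }0<t<\tau_D. \tag{4}$$

Applying (4) from each rational time shows that no departure occurs in the interior of an interval spent outside $D$.

**Lemma 2.1:**

Let $D$ be closed with $u_D\ge0$. Let $\sigma\le\tau$ be stopping times at which $X$ is in $D$ whenever they are finite. Then $E^x\int_\sigma^\tau e^{-\lambda t}(1_DNu_D)(X_t)\,dt$ is finite, and

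$$E^x\int_\sigma^\tau e^{-\lambda t}g(X_t)\,dt\ \ge\ E^x\int_\sigma^\tau e^{-\lambda t}\big(1_D(g+Nu_D)\big)(X_t)\,dt. \tag{5}$$

Equality holds if $D$ is left only by jumps.

**Proof:**

Let $F=\{t\in[\sigma,\tau):X_t\notin D\}$. Fix $\varepsilon>0$, put $T'_0=\sigma$, and define

$$T_k=\inf\{t\ge T'_{k-1}:\operatorname{dist}(X_t,D)>\varepsilon\},\qquad T'_k=\inf\{t\ge T_k:X_t\in D\}.$$

Since paths have left limits, $T_k\to\infty$. Let $F_\varepsilon$ be the union of the intervals $[T_k,T'_k)$ with $T_k<\tau$. Then $F_\varepsilon\uparrow F$ as $\varepsilon\downarrow0$. By the strong Markov property,

$$E^x\int_{F_\varepsilon}e^{-\lambda t}g(X_t)\,dt=E^x\sum_{T_k<\tau}e^{-\lambda T_k}u_D(X_{T_k}).$$

Every departure $s\in(\sigma,\tau]$ with $\operatorname{dist}(X_s,D)>\varepsilon$ is one of these $T_k$, and the other terms are nonnegative. Let $\varepsilon\downarrow0$, using (2) for $g^+$ and monotone convergence for $g^-$. This gives

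$$E^x\int_Fe^{-\lambda t}g(X_t)\,dt\ \ge\ E^x\sum_{\text{departures }s\in(\sigma,\tau]}e^{-\lambda s}u_D(X_s).$$

By (3), the right side equals $E^x\int_\sigma^\tau e^{-\lambda t}(1_DNu_D)(X_t)\,dt$. It is finite by (2), and (5) follows.

If $D$ is left only by jumps, then $F$ is the disjoint union of the intervals running from a departure in $(\sigma,\tau]$ to the next entry into $D$. Departures are jump times, so they can be enumerated by stopping times. The strong Markov property then gives equality in the last display.

Q.E.D.

Since $g>0$ outside $B$, we have $u_B\ge0$, and the lemma applies to $B$.

**Theorem 2.2:**

The ILA rule is optimal if and only if

(i) $B$ is left only by jumps, and

(ii) from every starting point, $X$ almost surely spends zero time in $\{x\in B:g(x)+Nu_B(x)>0\}$.

**Proof:**

Assume (i) and (ii). Given $\tau$, let $\tau'$ be the first entry into $B$ at or after $\tau$. Then $J^x(\tau)\le J^x(\tau')$. Equality in (5), applied to $\tau_B\le\tau'$, gives $J^x(\tau')\le u_B(x)$.

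Conversely, suppose that the ILA rule is optimal, and put

$$K_t=\int_0^te^{-\lambda s}\big(1_B(g+Nu_B)\big)(X_s)\,ds.$$

Apply Lemma 2.1 with $\sigma=\tau_B$ and with $\tau$ the first entry into $B$ at or after $t$. Together with (2), it shows that $K_t$ is integrable and that $E^xK_t\le J^x(\tau)-u_B(x)\le0$. By the Markov property, $K$ is a supermartingale. It is continuous and of finite variation, so it is nonincreasing. This is (ii).

For (i), fix $\eta>0$. Consider the successive time intervals that begin when $X$ enters $\{g=0\}$ and end when it next enters $\{g\le-\eta\}$. They do not accumulate in finite time. Let $G_\eta$ be the part of their union lying in $[0,t]$.

Each interval begins at a state where $u^*=0$. Thus $E^x\int_{G_\eta}e^{-\lambda s}g(X_s)\,ds\le0$ by the strong Markov property. As $g(X_s)>-\eta$ on $G_\eta$,

$$E^x\int_{G_\eta}e^{-\lambda s}g^+(X_s)\,ds\le\eta t.$$

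At a continuous exit $s<t$ we have $g(X_s)=0$, and $g(X)>0$ on some interval $(s,s+\delta)\subset[0,t]$. This interval lies in every $G_\eta$. Letting $\eta\downarrow0$ shows that such an exit has probability zero.

Q.E.D.

If $B$ is absorbing, then (i) is immediate and (ii) follows from (3). This recovers Ross's theorem in the present setting. The case $N=0$ gives a converse.

**Corollary 2.3:**

If $X$ has continuous paths, then the ILA rule is optimal if and only if $B$ is absorbing.

**Remark:**

For Markov chains (i) is automatic, and the sufficiency of (ii) is observed in [12]. Condition (i) is related to the vanishing of the local time studied by Jacka [10].

**Example 1:**

Let $X$ on $\{0,1,\dots\}$ increase by one at rate $\mu>0$ and be reset to $0$ at rate $\kappa>0$. Take $f(x)=x$, $c=0$ and $\lambda>0$. Then $B=\{x\ge k\}$ with $k=\lceil\mu/(\lambda+\kappa)\rceil$, and $B$ is never absorbing. With $q=\mu/(\lambda+\kappa+\mu)$, conditioning on the first jump gives

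$$u_B(0)=\frac{(\lambda+\kappa)kq^k}{\lambda+\kappa q^k}.$$

The ILA rule is optimal exactly when $\kappa u_B(0)\le(\lambda+\kappa)k-\mu$. This holds, for instance, if $\lambda=\mu=\kappa=1$.

## 3. A REPEATED LOOK-AHEAD RULE

The rule $\tau_D$ has return $f+u_D$, and $u_D=0$ on $D$. In the interior of $D$, the look-ahead rate of this return is therefore formally $g+Nu_D$. Accordingly, put $B_0=B$ and

$$B_{n+1}=\text{closure of }\{x\in B_n:g(x)+Nu_{B_n}(x)\le0\},\qquad B_\infty=\bigcap_nB_n. \tag{6}$$

Write $\tau_n=\tau_{B_n}$ and $u_n=u_{B_n}$ for $n\le\infty$. We call $\tau_\infty$ the *repeated ILA rule*.

**Lemma 3.1:**

We have $0\le u_0\le u_1\le\cdots$, and $u_n\to u_\infty$ pointwise.

**Proof:**

Suppose $u_n\ge0$. Since $g+Nu_n>0$ on $B_n\setminus B_{n+1}$, inequality (5) with $D=B_n$, $\sigma=\tau_n$ and $\tau=\tau_{n+1}$ gives $u_{n+1}\ge u_n$. Quasi-left-continuity gives $\tau_n\uparrow\tau_\infty$. The limit follows from (2) and monotone convergence.

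Q.E.D.

In particular, $\tau_\infty$ is optimal whenever the ILA rule is. We shall often use the strong Markov identity

$$u_n(x)=J^x(\sigma)+E^x[e^{-\lambda\sigma}u_n(X_\sigma);\sigma<\infty],\qquad\sigma\le\tau_n,\quad n\le\infty. \tag{7}$$

From now on we assume:

**(F)** The discount rate $\lambda$ is positive, $X$ is a Feller process, and $N\chi$ is lower semicontinuous whenever $\chi\ge0$ is.

Let $A$ be the generator on $C_0(S)$ and $R_\lambda$ the resolvent. The next lemma turns a failure of optimality into a local inequality. Its proof starts from the classical penalty method [2].

**Lemma 3.2:**

Assume (F), and suppose that $\tau_\infty$ is not optimal. Then the domain of $A$ has a nonempty subset $\mathcal O$, open in the graph norm, with the following properties. Each $\psi\in\mathcal O$ attains a maximum $m$ over $B_\infty$, and $u_\infty\ge\psi-m$ on $S$. At every maximizing point $x\in B_\infty$,

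$$\int(\psi(y)-m)^+N(x,dy)\ \le\ -g(x)\ <\ A\psi(x). \tag{8}$$

**Proof:**

Choose $x_0$ and $\varepsilon>0$ with $u_\infty(x_0)<u^*(x_0)-5\varepsilon$. Choose $g_1\in C_c(S)$ with $0\le g_1\le g^+$ and $R_\lambda(g^+-g_1)(x_0)\le\varepsilon$. The set $Q=\{R_\lambda g_1\ge\varepsilon\}$ is compact. Choose $g_2\in C_c(S)$ with $0\le g_2\le g^-$ and $g_2=g^-$ on $Q$. Put $\tilde g=g_1-g_2$, so that $\tilde g\le g$ on $Q$.

Take $\beta>\|\tilde g\|/\varepsilon$. The map $w\mapsto R_{\lambda+\beta}(\tilde g+\beta w^+)$ is a monotone contraction of $C_0(S)$, and it does not increase $R_\lambda g_1$. Its fixed point therefore satisfies

$$-\varepsilon\le w\le R_\lambda g_1,\qquad(\lambda-A)w=\tilde g+\beta w^-.$$

Since $g\le\tilde g+(g^+-g_1)$, Dynkin's formula gives $u^*(x_0)\le w(x_0)+2\varepsilon$. Define

$$\mathcal O=\{\psi:\|\psi-w\|<\varepsilon,\ \|(\lambda-A)(\psi-w)\|<\lambda\varepsilon\}.$$

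Fix $\psi\in\mathcal O$. A point where $\psi\ge2\varepsilon$ has $w>\varepsilon$, and so lies in $Q$. Hence

$$(\lambda-A)\psi<g+\lambda\varepsilon\quad\text{on }\{\psi\ge2\varepsilon\}. \tag{9}$$

For $n\le\infty$, let $m_n=\max(2\varepsilon,\sup_{B_n}\psi)$, and let $\sigma\le\tau_n$ be the entry time of $\{\psi\le m_n\}$. Before $\sigma$ we have $(\lambda-A)\psi-\lambda m_n\le g$, by (9). Using (7), $u_n\ge0$ and Dynkin's formula, we obtain

$$u_n(y)\ge J^y(\sigma)\ge\psi(y)-m_n,\qquad y\in S. \tag{10}$$

If $m_\infty=2\varepsilon$, then (10) gives $u_\infty(x_0)\ge u^*(x_0)-5\varepsilon$, which is false. So $m=m_\infty>2\varepsilon$. Since $\{\psi\ge2\varepsilon\}$ is compact, $m$ is attained on $B_\infty$ and $m_n\downarrow m$.

At a maximizing point $x$, (9) gives $g(x)+A\psi(x)>\lambda(m-\varepsilon)>0$. Finally, the function $g+N[(\psi-m_n)^+]$ is lower semicontinuous. By (6) and (10), it is nonpositive on a dense subset of $B_{n+1}$, and hence at $x$. Letting $n\to\infty$ completes (8).

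Q.E.D.

**Theorem 3.3:**

Assume (F). Suppose that $A$ has a core of functions $\psi$ satisfying

$$A\psi(x)\le\int(\psi(y)-\psi(x))^+N(x,dy),\qquad x\in S, \tag{11}$$

where the right side may be infinite. Then the repeated ILA rule is optimal, and $u_n\uparrow u^*$, for every continuous $g$ satisfying (2).

**Proof:**

Otherwise the core meets $\mathcal O$, and (8) contradicts (11).

Q.E.D.

Condition (11) says that jumps account for any expected increase of a test function. Unlike Ross's condition, it does not involve the reward or the cost.

**Example 2:**

Let $Y$ be any conservative Feller process, with semigroup $P_s$. Let $X$ be $Y$ run on the clock of an independent driftless subordinator with infinite Lévy measure $\mu$.

The closed range of the clock misses any given positive time almost surely ([3], Section III.2), so it misses the jump times of $Y$. The jumps of $X$ thus come from those of the clock, and

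$$N(x,dy)=\int P_s(x,dy)\,\mu(ds),\qquad y\ne x.$$

The semicontinuity in (F) follows from Fatou's lemma. By Phillips' theorem ([15], Theorem 32.1), the domain of the generator of $Y$ is a core for $A$, and there $A\psi=\int(P_s\psi-\psi)\,\mu(ds)$. So (11) holds, and the repeated ILA rule is optimal when $\lambda>0$.

Now let $S=\mathbb R^d$, and suppose that $C_c^\infty$ is a core for $A$. On this core,

$$A\psi(x)=b(x)\cdot\nabla\psi(x)+\tfrac12\operatorname{tr}\big(\Sigma(x)\nabla^2\psi(x)\big)+\int\big[\psi(x+y)-\psi(x)-1_{|y|\le1}\,y\cdot\nabla\psi(x)\big]\Pi(x,dy). \tag{12}$$

Here $\Sigma(x)\ge0$, $\Pi(x,\cdot)$ is a Lévy measure, and $N\chi(x)=\int\chi(x+y)\Pi(x,dy)$ ([4], Chapter 2). For $\chi\in C_c^\infty$ we have $N\chi=A\chi$ off the support of $\chi$. The semicontinuity in (F) is therefore automatic, by approximation from below.

A *contact* is a pair $(\psi,x)$, where $\psi\in\mathcal O\cap C_c^\infty$ and $x$ maximizes $\psi$ over $B_\infty$. Its *slope* is $\theta=\nabla\psi(x)$. Taylor's formula and (8) show that

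$$\int_{|y|\le1}(\theta\cdot y)^+\,\Pi(x,dy)<\infty. \tag{13}$$

The next proof uses a translation device familiar from viscosity solutions of singular equations (compare [1]). We write $y_L$ for the orthogonal projection of $y$ on a subspace $L$.

**Lemma 3.4:**

Suppose that $\tau_\infty$ is not optimal. Then there is a nonempty family of contacts, whose slopes span a subspace $L$, such that each member $(\psi,x)$ satisfies

(i) $\nabla^2\psi(x)\le0$ on $L^\perp$;

(ii) $u_\infty(x+y)\ge\psi(x+y_L)-\psi(x)$ for all small $y$.

**Proof:**

Take $\psi_0\in\mathcal O\cap C_c^\infty$ and put $\psi_z=\psi_0(\cdot-z)$. By the closed graph theorem, $A$ is continuous on the smooth functions supported in a fixed compact set. Thus $\psi_z\in\mathcal O$ for $z$ in an open ball about $0$. Take all contacts $(\psi_z,x)$ with $z$ in this ball.

The function $M(z)=\max_{B_\infty}\psi_z$ is Lipschitz. If $(\psi_z,x)$ is a contact, then $M(z')\ge\psi_0(x-z')$, with equality at $z'=z$. So $\nabla M(z)=-\nabla\psi_z(x)\in L$ wherever $M$ is differentiable. It follows that $M(z+v)=M(z)$ for small $v\in L^\perp$.

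Hence $\psi_z(x-v)=\psi_{z+v}(x)\le\psi_z(x)$, which gives (i). For (ii), evaluate $u_\infty\ge\psi_{z+v}-M(z+v)$ at $x+y$, with $v=y-y_L$.

Q.E.D.

**Theorem 3.5:**

Let $\lambda>0$, and let $X$ be a Feller process on $\mathbb R^d$ with core $C_c^\infty$. Suppose that

$$\int_{|y|\le1}(\theta\cdot y)^+\,\Pi(x,dy)=\infty\qquad\text{for all }x\text{ and all }\theta\ne0.$$

Then, whatever the drift and diffusion coefficients, the repeated ILA rule is optimal for every continuous $g$ satisfying (2).

**Proof:**

Otherwise, all slopes in Lemma 3.4 vanish by (13). Then $L=\{0\}$, and $\nabla^2\psi(x)\le0$ at each contact of the family. By (12), inequality (11) holds at that contact, contrary to (8).

Q.E.D.

## 4. A CRITERION FOR LÉVY PROCESSES

Let $X$ be a Lévy process in $\mathbb R^d$, and let $\lambda>0$. Then $C_c^\infty$ is a core, and $b,\Sigma,\Pi$ do not depend on $x$ ([15], Theorem 31.5). Probabilities without a superscript refer to $X_0=0$.

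For $\theta\ne0$, let $\xi=\theta\cdot X$ have Gaussian variance $\sigma^2$ and Lévy measure $\nu$. Put

$$H(y)=\frac{y}{\,y+\sigma^2+\int_{[-1,0)}\min(y|z|,z^2)\,\nu(dz)\,},\qquad0<y\le1.$$

Call $\theta$ a *blind direction* if

(a) $\xi$ has unbounded variation, or has bounded variation and positive drift; and

(b) $\displaystyle\int_{(0,1]}H(y)\,\nu(dy)<\infty$.

Here the drift is the slope that remains when all jumps are deleted. Multiplying $\theta$ by a positive constant does not affect blindness. We have $H\le1$, and $H(y)/y$ is bounded away from zero. So (b) implies that the upward jumps of $\xi$ are *summable*, meaning $\int_{(0,1]}y\,\nu(dy)<\infty$.

A weight like $H$ occurs in Vigon's test for creeping [16]. There it is integrated against the tail of $\nu$ rather than against $\nu$, and the two tests differ.

Call $X$ *balanced* if, for every $\theta$, summability of the upward jumps of $\theta\cdot X$ implies summability of its downward jumps. This holds, for any $b$ and $\Sigma$, if $\int_{|y|\le1}|y|\,\Pi(dy)<\infty$, or if $\Pi$ is comparable to its reflection near $0$.

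**Lemma 4.1:**

On $B_\infty$ we have $g+Nu_\infty\le0$.

**Proof:**

We first show that $u_n$ is lower semicontinuous. Let $\tau^x$ be the entry time of $x+X$ into $B_n$. By (4), for $t<\tau^x$ the path up to time $t$ stays at positive distance from $B_n$. Thus $\liminf_{x'\to x}\tau^{x'}\ge\tau^x$ almost surely.

Put $T_k=\tau^x\wedge k\wedge\inf\{t:|X_t|>k\}$. By (7) and $u_n\ge0$,

$$u_n(x')\ge E\int_0^{T_k\wedge\tau^{x'}}e^{-\lambda t}g(x'+X_t)\,dt.$$

Let $x'\to x$, using bounded convergence, and then let $k\to\infty$. This gives $\liminf u_n(x')\ge u_n(x)$.

Consequently $g+Nu_n$ is lower semicontinuous, and so nonpositive on all of $B_{n+1}$. Now use Lemma 3.1 and monotone convergence.

Q.E.D.

Let $I$ be the infimum of $\xi$ up to an independent exponential time of rate $\lambda$, and put $U(y)=P(I>-y)$. Thus $U=0$ on $(-\infty,0]$. If $T$ is the entry time of $y+\xi$ into $(-\infty,0]$, then (4) gives

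$$U(y)=\lambda E\int_0^Te^{-\lambda t}\,dt.$$

The function $U$ is nondecreasing. The strong Markov property at the entry of $\xi$ into $(-\infty,-s]$ gives

$$U(s+y)\le U(s)+U(y),\qquad s,y\ge0. \tag{14}$$

Below, $\asymp$ means that a ratio is bounded between positive constants.

**Lemma 4.2:**

Suppose that $\xi$ satisfies (a) and has summable upward jumps. Then $U(y)/H(y)$ is bounded away from zero for small $y>0$. If (b) also holds, then $\int U\,d\nu<\infty$.

**Proof:**

Delete the upward jumps of $\xi$ to obtain a process $Z\le\xi$. Define $I_Z$ and $U_Z$ accordingly, so that $U_Z\le U$. Let $\Psi(\beta)=\log Ee^{\beta Z_1}$. We claim that

$$y\Psi(1/y)\asymp1/H(y),\qquad y\downarrow0.$$

In the bounded variation case both sides have finite positive limits. Otherwise, use the Lévy–Khintchine formula and $e^{-s}-1+s\asymp\min(s,s^2)$. The drift and the large jumps contribute $O(1)$ to the left side, while $1/H(y)\to\infty$. This proves the claim.

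Let $\Phi>0$ solve $\Psi(\Phi)=\lambda$. The Wiener–Hopf formula for processes without upward jumps ([3], Theorem VII.4) states that

$$Ee^{\beta I_Z}=\frac{\lambda(\beta-\Phi)}{\Phi(\Psi(\beta)-\lambda)},\qquad\beta>\Phi.$$

It holds trivially if $Z$ is a pure drift. By (14) for $U_Z$,

$$e^{-1}U_Z(y)\le Ee^{I_Z/y}\le\sum_{k\ge0}e^{-k}\big[U_Z((k+1)y)-U_Z(ky)\big]\le2U_Z(y).$$

Hence $U_Z\asymp H$ near $0$, and the first assertion follows.

Now assume (b), and choose $\delta>0$ with $\int_{(0,\delta]}U_Z\,d\nu\le\lambda/2$. Restore to $Z$ the upward jumps larger than $\varepsilon$, and let $U_\varepsilon$ be the corresponding function. Put

$$\rho=\nu(\varepsilon,\infty),\qquad a_\varepsilon=\int_{(\varepsilon,\infty)}U_\varepsilon\,d\nu<\infty.$$

Let $G_q$ be the resolvent of $Z$ killed on entering $(-\infty,0]$. Conditioning on the first restored jump and using (14), we find that on $(0,\infty)$

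$$U_\varepsilon=G_{\lambda+\rho}\Big(\lambda+\int_{(\varepsilon,\infty)}U_\varepsilon(\cdot+z)\,\nu(dz)\Big)\le G_{\lambda+\rho}(\lambda+a_\varepsilon+\rho U_\varepsilon).$$

Iteration and the resolvent identity give

$$U_\varepsilon\le(\lambda+a_\varepsilon)G_\lambda1=(1+a_\varepsilon/\lambda)U_Z.$$

Therefore $a_\varepsilon\le(\lambda+a_\varepsilon)/2+\nu(\delta,\infty)$, so $a_\varepsilon\le\lambda+2\nu(\delta,\infty)$. Since $U_\varepsilon\uparrow U$ as $\varepsilon\downarrow0$, the same bound holds for $\int U\,d\nu$.

Q.E.D.

**Theorem 4.3:**

Let $X$ be a Lévy process in $\mathbb R^d$, and let $\lambda>0$.

(i) If $X$ has a blind direction, then there is a bounded continuous $g$ for which $u_\infty(0)=0<u^*(0)$.

(ii) Suppose that $d=1$ or that $X$ is balanced. If $X$ has no blind direction, then the repeated ILA rule is optimal for every continuous $g$ satisfying (2).

**Proof of (i):**

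Let $\theta$ be blind. Put $D=\{x:\theta\cdot x\le0\}$ and $a=\int U\,d\nu<\infty$. Let $g_\varepsilon$ equal $-a$ on $D$, equal $\lambda$ where $\theta\cdot x\ge\varepsilon$, and be linear in $\theta\cdot x$ in between. It is the look-ahead rate for $f=0$ and $c=-g_\varepsilon$.

We have $D\subset B_0$. If $D\subset B_n$, then $u_n(x)\le U(\theta\cdot x)$, because $\tau_n\le\tau_D$ and $g_\varepsilon\le\lambda$. Thus $Nu_n\le a$ on $D$, and $D\subset B_{n+1}$. It follows that $u_\infty(0)=0$ for every $\varepsilon$.

Let $\tau$ be the first entry into $D$ at or after time $h$. By bounded convergence,

$$\lim_{\varepsilon\downarrow0}J^0(\tau)\ge-ah+e^{-\lambda h}EU(\xi_h).$$

It is therefore enough to show that $EU(\xi_h)/h\to\infty$ as $h\downarrow0$.

If $\xi$ has bounded variation, then $U(0+)>0$ by Lemma 4.2. Also $\xi_h/h$ tends almost surely to the drift ([15], Theorem 43.20), which is positive. The assertion follows.

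If $\xi$ has unbounded variation, Lemma 4.2 shows that $U$ dominates a positive multiple of $\tanh^+$. Dynkin's formula gives $E\tanh\xi_h=O(h)$, so it suffices that $E|\tanh\xi_h|/h\to\infty$. When $\sigma>0$, this holds because $\xi_h/\sqrt h$ has a nondegenerate normal limit. When $\sigma=0$, we have $\int|\tanh|\,d\nu=\infty$, and $P(\xi_h\in\cdot)/h\to\nu$ vaguely away from $0$ ([15], Corollary 8.9).

**Proof of (ii):**

Suppose that $\tau_\infty$ is not optimal, and take the contacts and the subspace $L$ of Lemma 3.4. We shall produce a blind direction.

Let $(\psi,x)$ be one of these contacts, with slope $\theta$ and $m=\psi(x)$. By (13), the upward jumps of $\theta\cdot X$ are summable. If $\theta\cdot\Sigma\theta>0$, then $H(y)\le y/\sigma^2$, and $\theta$ is blind. So we may assume $L\subset\ker\Sigma$. Lemma 3.4(i) then gives $\operatorname{tr}(\Sigma\nabla^2\psi(x))\le0$.

If $\theta\cdot X$ has bounded variation, (12) now yields

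$$A\psi(x)\le(\text{drift of }\theta\cdot X)+\int(\psi(x+y)-m)^+\Pi(dy).$$

By (8), the drift is positive. Thus every slope is nonzero and satisfies (a).

By (8) and continuity, there are $r,\kappa>0$ such that $g+A\psi-\lambda(\psi-m)\ge\kappa$ within distance $r$ of $x$. Let $T$ be the first time at which $|y+X|\ge r$ or $x+y+X\in B_\infty$, and put $\ell(y)=E\int_0^Te^{-\lambda t}dt$. Subtract Dynkin's formula for $\psi-m$ from (7), and use $u_\infty\ge\psi-m$ at time $T$. This gives

$$u_\infty(x+y)\ge\psi(x+y)-m+\kappa\,\ell(y). \tag{15}$$

The same argument applies with any smaller $r$. On the other hand, Lemma 4.1 gives

$$\int u_\infty(x+y)\,\Pi(dy)<\infty. \tag{16}$$

*Case 1: $d=1$.* After a reflection we may suppose that $\theta>0$, and we define $U$ and $H$ from $\xi=X$. Take $r$ so small that $\psi>m$ on $(x,x+r)$. This interval then misses $B_\infty$.

For $0<y<r/2$, let $T'\le T$ be the exit time of $y+X$ from $(0,r)$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,r/2]$ and to $1$ on $[r,\infty)$. The strong Markov property and Dynkin's formula give

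$$U(y)\le\lambda E\int_0^{T'}e^{-\lambda t}dt+E\big[e^{-\lambda T'}\chi(y+X_{T'})\big]\le(\lambda+\|A\chi\|)\,\ell(y),$$

where $A\chi$ is defined by (12). By (15) and Lemma 4.2, $u_\infty(x+y)$ dominates a positive multiple of $H(y)$ for small $y>0$. Now (16) gives (b), so the positive direction is blind.

*Case 2: $X$ is balanced.* For every slope $\theta$, the process $\theta\cdot X$ now has bounded variation. Hence so does the projection of $X$ on $L$. Let $\gamma\in L$ be the drift of this projection. Choose slopes $\theta_1,\dots,\theta_k$ forming a basis of $L$, and put $\bar\theta=\sum_i\theta_i$. Each $\theta_i\cdot\gamma$ is positive, so $\bar\theta$ satisfies (a).

If $\bar\theta\cdot y>0$, then $\max_i|\theta_i\cdot y|\le k\max_i\theta_i\cdot y$. Consequently, for small $\eta>0$, the half-space $\{\bar\theta\cdot y>0\}$ is covered by the convex cones

$$\Gamma_i=\{y:\theta_i\cdot y>\eta|y_L|\}.$$

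Decrease $\eta$ so that $\gamma\in\Gamma_i$ for every $i$.

Fix $i$, and let $(\psi,x)$ be a contact with slope $\theta_i$. Lemma 3.4(ii) gives $u_\infty(x+y)\ge\theta_i\cdot y-O(|y_L|^2)$. For small $r$, therefore, $x+y\notin B_\infty$ whenever $y\in\Gamma_i$ and $|y|<r$.

Since $(X_t)_L/t\to\gamma$ almost surely, there is $t_0>0$ such that

$$P\big(X_t\in\Gamma_i\text{ and }|X_t|<r/2\text{ for all }0<t\le t_0\big)\ge\tfrac12.$$

On this event, $T\ge t_0$ for every $y\in\Gamma_i$ with $|y|<r/2$. By (15), $u_\infty(x+y)$ is then bounded away from zero for small $y\in\Gamma_i$. So (16) forces $\Pi(\Gamma_i)<\infty$.

Summing over $i$ shows that $\bar\theta\cdot X$ has upward jumps at a finite rate. As $H\le1$, condition (b) holds, and $\bar\theta$ is blind.

Q.E.D.

**Example 3:**

Let $d=1$ and $0\le p,q<2$. Suppose that near $0$ the Lévy density is comparable to $y^{-1-p}$ for $y>0$ and to $|y|^{-1-q}$ for $y<0$. Consider the positive direction; the negative one is symmetric.

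Without a Gaussian part, $H(y)$ is comparable to $1$, $1/\log(1/y)$ or $y^{q-1}$, according as $q<1$, $q=1$ or $q>1$. Whatever the drift, the repeated ILA rule is then optimal for all $g$ if and only if

$$|p-q|\le1.$$

This includes the variance gamma and normal inverse Gaussian processes. With a Gaussian part, $H(y)\asymp y$, and the condition becomes

$$\min(p,q)\ge1.$$

**Example 4:**

Let $X$ be a rotation-invariant $\alpha$-stable process in $\mathbb R^d$, with $0<\alpha<2$, plus any drift. It is balanced and has no blind direction, so the repeated ILA rule is optimal for all $g$. If a nonzero Gaussian part is added, this remains true if and only if $\alpha\ge1$.

**Remark:**

Monotonicity can compensate for a blind direction. Suppose that $g$ is nondecreasing in the direction of a vector $v$. By induction, using (7) and $u_n\ge0$, each $u_n$ is nondecreasing in that direction and $B_n-sv\subset B_n$ for $s\ge0$. Every slope then satisfies $\theta\cdot v\ge0$, and so does $\bar\theta$. Part (ii) thus requires only that there be no blind direction with $\theta\cdot v\ge0$.

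In particular, if $X$ is balanced and has no blind direction, the conclusion holds for the process $(t,X_t)$ whenever $g(t,x)$ is continuous, satisfies (2) and is nonincreasing in $t$.

**Comment:**

Part (i) of Theorem 4.3 needs no balance condition. We have not determined whether the condition can be dropped from part (ii) when $d\ge2$.
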